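# ERROR BOUNDS WITH OPTIMAL EXPONENT FOR A MARKOV CHAIN SCHEME IN PORTFOLIO SELECTION WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhiraja and Ross proved that a Markov chain scheme for optimal consumption and investment with one stock and proportional transaction costs converges, in an iterated limit and without a rate, when the value function is finite and continuous. We prove error bounds for their scheme for every continuous nonnegative utility vanishing at zero, with no assumption on the value function. For fixed truncation levels and mesh $h$, the discretization error is $O(h^{1/2}\log(1/h))$ on compact subsets of the open solvency region. The bound on the relative error is uniform in the utility and polylogarithmic in the size of the domain, so the limits can be taken jointly under a mild restriction. No exponent larger than $1/2$ is valid for all market parameters. For power utility with exponent in $(0,1)$ and finite value, the order is exactly one when the truncation levels grow like a sufficiently high power of $1/h$.

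**Key words.** singular control, Markov chain approximation, rate of convergence, gradient constraints, state constraints, transaction costs

**AMS subject classifications.** 65M15, 93E20, 49L25, 91G10

## 1. Introduction

In a singular control problem the state can be displaced instantaneously, and the Hamilton–Jacobi–Bellman (HJB) equation carries constraints on the gradient. A standard computational tool is the Markov chain approximation method [14], which Kushner and Martins [15] adapted to singular controls. Its convergence proofs rest on weak compactness. They need little regularity, but they do not say how fine the grid has to be.

We answer this question for the consumption and investment problem of Davis and Norman [9]. An investor holds a bank account and one stock, pays proportional fees on transfers, must remain solvent, and maximizes the discounted utility $f$ of consumption. For power utility the problem was solved in [9, 19]; see also [10]. Budhiraja and Ross [5] allowed any continuous $f\ge0$ with $f(0)=0$. They bounded the holdings by $\ell$ and the consumption rate by $p$. They then approximated the resulting value $V_{\ell,p}$ by the value $V^h$ of a Markov decision problem (MDP) on a grid of mesh $h$. Their main result [5, Theorem 5.12] states that, if the original value function $V$ is finite and continuous, then
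$$\lim_{p\to\infty}\lim_{\ell\to\infty}\lim_{h\to0}V^h(z_h)=V(z)\qquad\text{whenever } z_h\to z. \tag{1}$$

The weak convergence approach has since been applied to other singular problems, most recently in [1]. Like the viscosity method of Barles and Souganidis [3], it gives no rate. For Bellman equations with bounded controls and Lipschitz data, rates are due to Krylov [12, 13] and to Barles and Jakobsen [2]; the order in [13] is $h^{1/2}$. Impulse control with a fixed cost is treated in [4]. Picarelli and Reisinger [18] used convex duality to obtain a posteriori bounds for investment problems without singular controls. These results do not cover gradient constraints combined with a solvency boundary, at which $V$ need not be Hölder continuous. The recent regularity theory of Chen and Qian [7] for concave singular control requires uniform ellipticity, which fails here. We know of no earlier error bound for the scheme of [5].

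Our main result (Theorem 5.3) is a nonasymptotic bound on $V^h/V_{\ell,p}$ whose constant depends only on the market parameters. For fixed $\ell,p$, and away from the solvency boundary, it gives
$$-O\big(h^{1/2}\log(1/h)\big)\le V^h-V_{\ell,p}\le O(h^{2/3}).$$
It yields (1) with no assumption on $V$. At interior points it also allows the three limits to be taken together, provided $h\log^3\ell\to0$. Proposition 6.1 shows that every exponent above $1/2$ fails for some market. Theorem 6.3 shows that the order is exactly one for power utility with finite value, once $\ell$ and $p$ are large enough in terms of $h$. We do not know whether the logarithm in the general bound is necessary.

The main difficulty is that trades of the chain are random and take no time. Each one adds an error that discounting does not damp. We compensate with a sup-convolution whose length scale grows with the value of the portfolio. Purchases, sales, and consumption all shrink this scale, and the resulting gain pays for their discretization errors. An exponential penalty bounds second derivatives by first derivatives, so no Lipschitz bound on $V$ is needed.

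Several ingredients are classical. Sup-convolutions come from [16, 8], and Caffarelli and Souganidis [6] used them for error estimates. Perturbing a solution into a strict subsolution is a standard device [8]. Our upper bound is a variant of Krylov's method of shaking and averaging [12].

Section 2 describes the control problem and section 3 the scheme. Section 4 contains the comparison and consistency lemmas, and section 5 the main theorem. Section 6 treats sharpness and power utility. Technical facts about the continuous problem are proved in the appendix.

We write $z=(x,y)$, and $e_1,e_2$ for the coordinate vectors. The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the market parameters $r,b,\sigma,\beta,\lambda,\mu$. Constants $A,A_0,\dots$ are of the same kind but stay fixed within a proof. We write $a\asymp a'$ for $a/K\le a'\le Ka$.

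## 2. The consumption and investment problem

Fix $b>r>0$, $\sigma,\beta,\lambda>0$, and $\mu\in(0,1)$, and put $\vartheta=(b-r)/\sigma$. Throughout, $f:[0,\infty)\to[0,\infty)$ is continuous and $f(0)=0$. Let
$$w_1=x+(1+\lambda)y,\qquad w_2=x+(1-\mu)y,\qquad w=w_1\wedge w_2,\qquad m=x+y.$$
The solvency region $\mathbb S=\{w\ge0\}$ is the cone generated by $-v_1$ and $-v_2$, where $v_1=(-1-\lambda,1)$ and $v_2=(1-\mu,-1)$. Its interior is $\mathbb S^o$. On $\mathbb S$ we have $w\le m\asymp|z|$. A function $\phi$ is called *increasing* if $\phi(z+s)\ge\phi(z)$ for all $s\in\mathbb S$.

A control is given on some filtered probability space carrying a Brownian motion $W$. It consists of a progressively measurable process $C\ge0$ and adapted, nonnegative, nondecreasing, right-continuous processes $M,N$. We require that the solution $Z=(X,Y)$ of
$$dZ=(rX-C,\,bY)\,dt+(0,\sigma Y)\,dW+v_1\,dM+v_2\,dN,\qquad Z(0-)=z,$$
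remain in $\mathbb S$. The value $V(z)\in[0,\infty]$ is the supremum of $\mathbb E\int_0^\infty e^{-\beta t}f(C)\,dt$ over all controls. Since $-e_1$ and $-e_2$ are positive combinations of $v_1$ and $v_2$, the investor can discard either asset. Set
$$\mathcal L^c\phi=(rx-c)\phi_x+by\phi_y+\tfrac12\sigma^2y^2\phi_{yy}.$$

The following is Merton's bound [17].

**Lemma 2.1.** *Let $\gamma\in(0,1)$ satisfy*
$$\beta>\gamma r+\frac{\gamma\vartheta^2}{2(1-\gamma)}, \tag{2}$$
*as all small $\gamma$ do. There is $A=A(\gamma)$ such that, for every control and every $n\in\{m,w_1,w_2\}$, the process $Ae^{-\beta t}n(Z(t))^\gamma+\int_0^te^{-\beta s}C^\gamma ds$ is a supermartingale with initial value at most $An(z)^\gamma$.*

*Proof.* By (2), $(\mathcal L^0-\beta)n^\gamma\le-an^\gamma$ for some $a>0$. Also $c^\gamma-cA\gamma n^{\gamma-1}\le A^{-\gamma/(1-\gamma)}n^\gamma$ and $n(v_i)\le0$. Take $A$ large, apply Itô's formula to $Z+\epsilon e^{rt}e_1$, and let $\epsilon\downarrow0$. ∎

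**The truncated problem.** Let $\mathbb S_\ell=\mathbb S\cap(-\infty,\ell]^2$. Define $V_{\ell,p}$ by requiring also that $C\le p$ and $Z(t)\in\mathbb S_\ell$ for all $t\ge0$. Define $V^+_{\ell,p}\le V_{\ell,p}$ by requiring in addition that $Y(t)\ge0$. Both are defined on all of $\mathbb S$, since an initial trade is allowed.

In [5] the state is reflected at $x=\ell$ and $y=\ell$ and stopped on leaving $\mathbb S^o$. This gives the same values. Indeed, reflection is a way of discarding assets, stopping can be replaced by a jump to the origin, and by Lemma 2.1 nothing is consumed after $\partial\mathbb S$ is reached.

The next two lemmas are proved in the appendix.

**Lemma 2.2.**

(a) *$V_{\ell,p}$ and $V^+_{\ell,p}$ are bounded, continuous, concave, and increasing, and they vanish on $\partial\mathbb S$.*

(b) *$V_{s\ell,p}(sz)\le sV_{\ell,p}(z)$ for $s\ge1$.*

(c) *$V_{\ell,p}\uparrow V$ as $\ell,p\uparrow\infty$. If $f(c)=O(1+c^\gamma)$ for some $\gamma\in(0,1)$ satisfying (2), then $V-V_{\ell,p}=O((\ell\wedge p)^{-\kappa})$ on bounded sets, for some $\kappa>0$.*

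For $U=V_{\ell,p}$, $z\in\mathbb S^o$, and $0\le a\le w=w(z)$, it follows that
$$U(z-ae_1)\ge\Big(1-\frac aw\Big)U(z),\qquad U(z+ae_1)\le\Big(1+\frac aw\Big)U(z),\qquad \sup U\le\Big(1+\frac{K\ell}w\Big)U(z). \tag{3}$$
To see this, compare each point with a multiple of $z$, and note that $\sup U=U(\ell,\ell)$.

Let $\tilde f_p(q)=\max_{0\le c\le p}\{f(c)-cq\}$, a nonincreasing function of $q\in\mathbb R$.

**Lemma 2.3.**

(a) *Every supergradient $q$ of $V_{\ell,p}$ at $z\in\mathbb S$ satisfies $q\cdot v_i\le0$ for $i=1,2$. If $x>\ell$, then $q\cdot v_1=0$. If $y>\ell$, then $q\cdot v_2=0$.*

(b) *Let $\varphi$ touch $V_{\ell,p}$ from above at $z\in\mathbb S^o$ and have a second order Taylor expansion there. If $D\varphi(z)\cdot v_i<0$ for $i=1,2$, then $(\mathcal L^0-\beta)\varphi+\tilde f_p(\varphi_x)\ge0$ at $z$.*

(c) *Almost everywhere in $\mathbb S_\ell$, the function $U=V^+_{\ell,p}$ satisfies*
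$$\tfrac12\sigma^2(y^+)^2U_{yy}+rxU_x+byU_y+\tilde f_p(U_x)\le\beta U.$$

## 3. The approximating chain

We recall the scheme of [5, section 3], with the transition probabilities chosen there. Let $\ell\in h\mathbb N$ and $\mathbb S^h_\ell=\mathbb S_\ell\cap h\mathbb Z^2$. The state space is $\mathbb S^h_{\ell+h}$.

**Absorption and reflection.** The chain stops when $w_1\le(1+\lambda)h$ or $w_2\le h$. Any other state outside $\mathbb S_\ell$ is moved at once to $(x\wedge\ell,y\wedge\ell)$. We call the remaining states *active*. At an active state the controller chooses one of the following steps.

**Purchases and sales.** These take no time and earn nothing. Their transition operators are
$$P_1\phi(z)=\frac{\lambda\phi(x-h,y)+\phi(x-h,y+h)}{1+\lambda},\qquad P_2\phi(z)=\mu\phi(x,y-h)+(1-\mu)\phi(x+h,y-h).$$
The mean displacements are $h_iv_i$, where $h_1=h/(1+\lambda)$ and $h_2=h$.

**Diffusion steps.** Let $D_x^\pm,D_y^\pm$ be the one-sided difference quotients with step $h$, and let $D_{yy}=D_y^+D_y^-$. For $c\in[0,p]$ put
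$$\mathcal L_h^c=rx^+D_x^+-(rx^-+c)D_x^-+by^+D_y^+-by^-D_y^-+\tfrac12\sigma^2y^2D_{yy},$$
$$\Delta=\frac{h^2}{hr|x|+hp+hb|y|+\sigma^2y^2}.$$
The step has transition operator $I+\Delta\mathcal L_h^c$, lasts for time $\Delta$, and earns $f(c)(1-e^{-\beta\Delta})/\beta$.

**The MDP.** Let $V^h$ be the supremum of the expected total reward, discounted at rate $\beta$. It is finite and nonnegative. At active states it satisfies the dynamic programming equation
$$V^h=\max\{P_1V^h,\ P_2V^h,\ \max_cT^cV^h\},\qquad T^c\phi=\frac{1-e^{-\beta\Delta}}\beta f(c)+e^{-\beta\Delta}(\phi+\Delta\mathcal L_h^c\phi). \tag{4}$$
We have $\max_cT^c\phi-\phi=\Delta e^{-\beta\Delta}\mathcal H_h\phi$, where
$$\mathcal H_h\phi=\max_{0\le c\le p}\{\mathcal L_h^c\phi+\theta(f(c)-\beta\phi)\},\qquad\theta=\frac{e^{\beta\Delta}-1}{\beta\Delta}.$$
Note that $1\le\theta\le e^{\beta\Delta}\le\bar\theta:=e^{\beta h/p}$ and $\Delta\le h/(rm)$.

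## 4. Comparison and consistency

**Lemma 4.1.**

(a) *Let $\psi\ge0$ be concave and increasing on $\mathbb S$. If $\mathcal H_h\psi\le0$ at all active states, then $V^h\le\psi$. In particular, this holds if $\mathcal L_h^c\psi+\bar\theta f(c)\le\beta\psi$ at those states for all $c\in[0,p]$.*

(b) *Let $\psi$ be any function such that $\psi-V^h$ attains a positive maximum over $\mathbb S_\ell^h$ at an active state $z$. Then:*

- *$P_1\psi(z)\le\psi(z)$ if $y<\ell$;*
- *$P_2\psi(z)\le\psi(z)$ if $x<\ell$;*
- *$\mathcal H_h\psi(z)<0$ if $x,y<\ell$;*
- *$\psi(\ell-h,\ell)\le\psi(z)$ if $z=(\ell,\ell)$.*

*Proof.* (a) Jensen's inequality gives $P_i\psi(z)\le\psi(z+h_iv_i)\le\psi(z)$, and reflection does not increase $\psi$. Hence, under any policy, the accumulated reward plus the discounted value of $\psi$ is a supermartingale.

(b) In the first three cases the step stays in $\mathbb S^h_\ell$, and the claim follows from (4). The third inequality is strict because $e^{-\beta\Delta}<1$. At the corner, a purchase followed by any necessary reflection leads to $(\ell-h,\ell)$, so $V^h(\ell,\ell)\ge V^h(\ell-h,\ell)$. ∎

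Only one second derivative occurs in $\mathcal L^c$. For this reason a Lipschitz gradient suffices for first order consistency, in the following sense.

**Lemma 4.2.** *Let $B$ be the closed ball of radius $2h$ about $z$, and let $D\phi$ be $\Lambda$-Lipschitz on $B$.*

(a) *For $\tilde z\in B$,*
$$|P_i\phi(z)-\phi(z)-h_iD\phi(\tilde z)\cdot v_i|\le Kh^2\Lambda,\qquad |D_x^-\phi(z)-\phi_x(\tilde z)|\le Kh\Lambda.$$

(b) *The number $(\mathcal L_h^c-\beta)\phi(z)$ lies between the essential infimum and the essential supremum of $(\mathcal L^c-\beta)\phi$ over $B$, up to an error of at most $Kh\{(|z|+c+h)\Lambda+\sup_B|D\phi|\}$.*

*Proof.* Part (a) is Taylor's formula. For (b), let $\omega_h(s)=h^{-2}(h-|s|)^+$. The identity
$$D_{yy}\phi(x,y)=\int\omega_h(s)\phi_{yy}(x,y+s)\,ds \tag{5}$$
holds on almost every vertical line. By continuity, $D_{yy}\phi(z)$ lies between the essential bounds of $\phi_{yy}$ on $B$. Freezing the coefficients at $z$, and replacing the lower order terms by their discrete values at $z$, changes $(\mathcal L^c-\beta)\phi$ on $B$ by at most the stated error. ∎

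## 5. Main error estimate

We may assume that $f$ does not vanish identically on $[0,p]$, since otherwise $V^h=V_{\ell,p}=0$. The truncated values are then positive in $\mathbb S^o$.

**The upper bound.** We average translates of the value of the problem without short sales.

**Proposition 5.1.** *There are $A,A_0$ with the following property. If $\epsilon\ge A_0h$ and $U=V_{\ell+2A\epsilon,p}$, then for some $0<\eta\le\min\{1/2,Kh^2/\epsilon^2\}$,*
$$V^h(z)\le e^{K(\eta+h/p)}(\sup U)^\eta\,U(z+A\epsilon e_1)^{1-\eta},\qquad z\in\mathbb S_\ell^h.$$

*Proof.* Let $A=3(1+\lambda)b/r$ and $U^+=V^+_{\ell+2A\epsilon,p}$. Define
$$k(a)=\frac\pi{2\epsilon}\sin\Big(\frac{\pi a}\epsilon\Big)1_{[0,\epsilon]}(a),\qquad\phi(z)=\int U^+(x+A\epsilon,y-a)k(a)\,da.$$
Then $\phi$ is positive, concave, and increasing on $\mathbb S$, and $\phi(z)\le U(z+A\epsilon e_1)$.

Put $\chi=\cos(\pi h/\epsilon)$. For $|s|\le h$ the addition formula gives $k(a+s)+k(a-s)\ge2\chi k(a)$. Thus $\omega_h*k\ge\chi k$. The distributional second derivative of $U^+$ in $y$ is a nonpositive measure, and $(y-a)^+\le|y|$ for $a\ge0$. So (5) gives, for almost every $z$ near an active state,
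$$y^2D_{yy}\phi(z)\le\chi\int\big((y-a)^+\big)^2\,U^+_{yy}(x+A\epsilon,y-a)k(a)\,da.$$
Apply Lemma 2.3(c). The translation adds $rA\epsilon U_x^+-baU_y^+$ to the drift terms, and this is nonnegative because $U^+_y\le(1+\lambda)U^+_x$. With $J=(rx-c)\phi_x+by\phi_y$ we obtain
$$\tfrac12\sigma^2y^2D_{yy}\phi\le\chi(\beta\phi-f(c)-J).$$
By concavity, the first order part of $\mathcal L_h^c\phi$ is at most $J$. Also $z\cdot D\phi\le\phi$, so $J\le r\phi+(b-r)|y|\phi_y$. Therefore
$$\mathcal L_h^c\phi\le\beta\phi-\chi f(c)+(1-\chi)\big(r\phi+(b-r)|y|\phi_y\big). \tag{6}$$

Let $\eta=(1-\chi)\big(1+(r+\vartheta^2)/\beta\big)$, which is at most $1/2$ if $A_0$ is large. Set $\psi=\Psi(\phi)$, where
$$\Psi(u)=\frac{\bar\theta\,(\sup U)^\eta}{\chi(1-\eta)}\,u^{1-\eta}.$$
We bound each increment of $\psi$ using the tangent line of $\Psi$. For the downward neighbor we also keep the quadratic term, using $\phi(z)-\phi(z-he_2)\ge h\phi_y\ge0$ and the monotonicity of $\Psi''$. With (6) this gives
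$$\mathcal L_h^c\psi\le\Psi'(\phi)\Big[\mathcal L_h^c\phi-\frac{\eta\sigma^2y^2\phi_y^2}{4\phi}\Big]\le\Psi'(\phi)\big[(1+\eta)\beta\phi-\chi f(c)\big]\le\beta\psi-\bar\theta f(c).$$
The two outer expressions are continuous in $z$, so the inequality between them holds at every active state. Lemma 4.1(a) completes the proof. ∎

**The lower bound.** For $z\in\mathbb S_\ell^h\cap\mathbb S^o$ define
$$L=\log\frac{3\ell}h,\qquad L_z=\log\frac{6\ell}{w(z)},\qquad\mathcal E(z)=\frac{L\sqrt{h\,m(z)L_z}}{w(z)}+\frac{hL_z}p. \tag{7}$$
Both logarithms are at least 1.

**Proposition 5.2.** *For every $\bar z\in\mathbb S^h_\ell\cap\mathbb S^o$, we have $V^h(\bar z)\ge(1-K\mathcal E(\bar z))V_{\ell,p}(\bar z)$.*

*Proof.* Since $V^h\ge0$, we may assume that $\mathcal E=\mathcal E(\bar z)$ is below a threshold depending only on the market parameters. For constants $A,A_1,A_2\ge1$ to be chosen, set
$$\delta=\frac1L\sqrt{\frac h{m(\bar z)L_{\bar z}}},\qquad\epsilon=\frac{Ah}{\delta L},\qquad\kappa=A_1\Big(\delta L^2+\frac hp\Big),\qquad\eta=\frac{h^2}{\ell^3},$$
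and $\ell'=\ell-6L(\epsilon+3\delta\ell)$. Since $w\le m\le2\ell$ at $\bar z$,
$$\frac h{w(\bar z)}\le\mathcal E^2,\qquad\kappa L_{\bar z}\le A_1\mathcal E,\qquad\frac{L(\epsilon+\delta m(\bar z))}{w(\bar z)}\le(A+1)\mathcal E. \tag{8}$$
The threshold is chosen last. We may therefore assume that $L$ and $\epsilon/h$ are large, and that $\delta L^2$, $\kappa$, and $L\epsilon/\ell$ are small. The constants $K$ in Steps 1–4 do not depend on $A,A_1,A_2$.

Let $U=V_{\ell',p}$, and scale $f$ so that $\sup U=1$.

*Step 1: regularization.* For $z,z'\in\mathbb S$ put
$$\rho=\epsilon+\delta m(z),\qquad\xi=\frac{z-z'}\rho,\qquad E=\frac1\epsilon\exp\Big(L-\xi_1+\frac{\xi_2^2}2\Big),\qquad\Pi(z,z')=\rho\,(E+\eta\xi_1),$$
and define
$$\phi(z)=\max_{z'\in\mathbb S}\{U(z')-\Pi(z,z')\}.$$
As a function of $\xi$, $E+\eta\xi_1$ is positive, strictly convex, and coercive. So the maximizer is unique and $\phi\le1$. The perspective function $\Pi$ is jointly convex, so $\phi$ is concave. From now on $z',\xi,E$ are evaluated at the maximizer and regarded as functions of $z$.

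The vector
$$q=D_{z'}\Pi=(E-\eta,\ -\xi_2E)$$
is a supergradient of $U$ at $z'$. By Lemma 2.3(a), $0\le(1-\mu)q_1\le q_2\le(1+\lambda)q_1$. Hence $E\ge\eta$ and $|\xi_2|\le1+\lambda$, and so $\xi_1\le5L$. Comparison with the choice $z'=z$ gives $E+\eta\xi_1\le2e^L/\epsilon$, and so $\xi_1\ge-2$.

Locally, $\phi$ is a maximum of functions with uniformly bounded second derivatives. Being concave, it belongs to $C^{1,1}_{\rm loc}(\mathbb S^o)$. Differentiation gives
$$D\phi=q-\delta G\,(1,1),\qquad G=(1+\xi_1-\xi_2^2)E. \tag{9}$$
The second derivative of $\Pi$ in a direction $(a,a')\in\mathbb R^2\times\mathbb R^2$ satisfies
$$0\le D^2\Pi[a,a']\le\frac{KE}\rho\,|a-a'-\delta m(a)\xi|^2. \tag{10}$$
Taking $a'=0$ shows that $|D^2\phi|\le KE/\epsilon$ almost everywhere. By (9), $E/2\le\phi_x+\eta\le2E$. Thus $\log(\phi_x+\eta)$ is $K/\epsilon$-Lipschitz, and
$$E(z)\asymp E(\tilde z)\qquad\text{for }z,\tilde z\in\mathbb S^o\text{ with }|z-\tilde z|\le\epsilon. \tag{11}$$

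Let $\Psi(u)=(u^+)^{1+\kappa}/(1+\kappa)$ and $\psi=\Psi(\phi)-A_2\eta\ell$. We claim that
$$\psi\le V^h\quad\text{on }\mathbb S_\ell^h. \tag{12}$$
Suppose instead that $\psi-V^h$ has a positive maximum at $z_0=(x_0,y_0)$.

*Step 2: boundaries and trades.* We have $\phi(z_0)>0$, so $\Pi<1$ there. This gives $E(z_0)\le3/\epsilon$ and $\xi_1(z_0)\ge L-2$. By superadditivity of $w$, we get $w(z_0)\ge\rho\,w(\xi)\ge\epsilon$. Thus $z_0$ is active, and the ball $B$ of radius $2h$ about $z_0$ lies in $\mathbb S^o$.

By (11), $E$ is comparable on $B$ to its value at $z_0$, and so are $\rho$ and $m$. Also $\xi_1\ge L/2$ and $G\ge LE/3$ on $B$. Moreover $\phi\ge-KhE$ and $\Pi\ge\epsilon E$ there. Hence $U(z')=\phi+\Pi>0$, and so $z'\in\mathbb S^o$ for every $z\in B$.

On $B$ we may take $\Lambda=KE(z_0)/\epsilon$, so that $h\Lambda\le K\delta G/A$. Fix $A$ so large that Lemma 4.2(a), (9), and $m(v_i)<0$ give, for every $z\in B$,
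$$D_x^-\phi(z_0)\le q_1(z),\qquad\text{and}\qquad q(z)\cdot v_i=0\ \Longrightarrow\ P_i\phi(z_0)>\phi(z_0). \tag{13}$$
By Jensen's inequality, the last conclusion implies $P_i\psi(z_0)>\psi(z_0)$.

If $x_0=\ell$, then $x'\ge\ell-2h-5L\rho>\ell'$ on $B$, so $q\cdot v_1=0$ on $B$ by Lemma 2.3(a). Likewise $y_0=\ell$ implies $q\cdot v_2=0$. If exactly one coordinate of $z_0$ equals $\ell$, then (13) contradicts Lemma 4.1(b). If both do, then $q=0$ and $\phi_x=-\delta G<0$ on $B$, which contradicts the last assertion of that lemma.

Therefore $x_0,y_0<\ell$. By (13) and Lemma 4.1(b) again, $q\cdot v_i<0$ on $B$ for $i=1,2$.

*Step 3: the diffusion inequality.* Let $z\in B$ be a point at which $\phi$ is twice differentiable. For $z''=(x'',y'')$ near $z'$, put $\hat z=z+(y/y')(y''-y')e_2$. If $y'=0$, put $\hat z=z$ instead. The function
$$\varphi(z'')=\phi(\hat z)+\Pi(\hat z,z'')$$
touches $U$ from above at $z'$, with gradient $q$. By (10) and $\delta|y|\le K\rho$,
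$$y'^2\varphi_{yy}(z')\le y^2\phi_{yy}(z)+D^2\Pi[ye_2,y'e_2]\le y^2\phi_{yy}(z)+KE(\rho+\delta L^2m).$$
The first relation is an equality if $y'\ne0$. If $y'=0$, it holds because $\phi+\Pi(\cdot,z')$ has a minimum at $z$.

Next, (9) and $z'=z-\rho\xi$ give
$$rx'q_1+by'q_2=rx\phi_x+by\phi_y+\delta G(rx+by)-r\rho\xi_1(E-\eta)+b\rho\xi_2^2E.$$
Insert these relations in Lemma 2.3(b), and use $U(z')\ge\phi(z)$ and $\rho L\le\ell$. Since $\xi_1\ge L/2$ and $L$ is large, the term $r\rho\xi_1E$ dominates the terms of size $K\rho E$. We obtain, almost everywhere on $B$,
$$(\mathcal L^0-\beta)\phi+\tilde f_p(q_1)\ge\tfrac r4L\rho E-K\delta L^2mE-K\eta\ell.$$

Let $c$ attain the maximum in $\tilde f_p(D_x^-\phi(z_0))$. By (13), this maximum is at least $\tilde f_p(q_1(z))$ for all $z\in B$. Apply Lemma 4.2(b) to $\mathcal L^0$. Its error is at most $K\delta LmE+KhE$, so at $z_0$,
$$(\mathcal L_h^c-\beta)\phi+f(c)\ge L\rho E/K-K\delta L^2mE-K\eta\ell. \tag{14}$$

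We now estimate $mE$ at $z_0$. Let $t=|y_0|(D_y^-\phi(z_0))^+$. By (9) and concavity, $|y|E\le K|y|(\phi_y^++\eta)\le K(t+\eta\ell)$. The supergradient inequality at the origin gives $z'\cdot q\le U(z')$, whence $z\cdot q\le\phi+\rho G$. Since $mq_1\le z\cdot q+K|y|E$, we find
$$mE\le K(\phi+t+L\rho E+\eta\ell).$$
As $\delta L^2$ is small, (14) yields
$$(\mathcal L_h^c-\beta)\phi+f(c)\ge-K\delta L^2(\phi+t)-K\eta\ell\qquad\text{at }z_0. \tag{15}$$

*Step 4: the convex transformation.* For $u>0$ and $a\ge0$,
$$\Psi(u-a)-\Psi(u)+a\Psi'(u)\ge\tfrac12\kappa u^\kappa\min\{a^2/u,\ a\}.$$
For $a\le u$ this follows from the monotonicity of $\Psi''$, and for $a>u$ from convexity in $a$. Use it for the downward neighbor of $z_0$, and use the tangent line inequality for the other neighbors. Since $y_0=0$ or $|y_0|\ge h$,
$$\mathcal L_h^c\psi\ge\phi^\kappa\big[\mathcal L_h^c\phi+\tfrac14\kappa\sigma^2\min\{t^2/\phi,\ t\}\big]\qquad\text{at }z_0.$$
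For large $A_1$ we have $\theta\le1+\kappa/2$, so $\theta\Psi(\phi)\le(1-\kappa/4)\phi^{1+\kappa}$. Also $\phi^\kappa\le1\le\theta$ and $\phi+\min\{t^2/\phi,t\}\ge(\phi+t)/2$. Hence (15) gives
$$\mathcal H_h\psi(z_0)\ge\phi^\kappa\big[(\kappa/K-K\delta L^2)(\phi+t)-K\eta\ell\big]+\beta A_2\eta\ell.$$
This is nonnegative if $A_1$ and $A_2$ are large. It contradicts Lemma 4.1(b), and (12) is proved.

*Step 5: evaluation at $\bar z$.* By (3), $U(\bar z)\ge w(\bar z)/(K\ell)$. So $\eta\ell\le K\mathcal E\,U(\bar z)$ by (8). In the definition of $\phi(\bar z)$, choose $z'=\bar z-4L\rho e_1$. For this choice $E\le\eta$ and $\Pi\le K\eta\ell$, so (3) and (8) give
$$\phi(\bar z)\ge(1-K\mathcal E)U(\bar z).$$
In particular $\log(1/\phi(\bar z))\le KL_{\bar z}$, and hence $\Psi(\phi(\bar z))\ge(1-K\kappa L_{\bar z})\phi(\bar z)$. Finally, Lemma 2.2 gives
$$U(\bar z)\ge(\ell'/\ell)V_{\ell,p}(\bar z)\ge(1-K\mathcal E)V_{\ell,p}(\bar z).$$
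The proposition follows from (8) and (12). ∎

The two propositions give the main result.

**Theorem 5.3.** *There is a constant $K$, depending only on $r,b,\sigma,\beta,\lambda,\mu$, with the following property. Let $f\ge0$ be continuous with $f(0)=0$, let $h,p>0$ and $\ell\in h\mathbb N$, and let $z\in\mathbb S_\ell^h\cap\mathbb S^o$. Then, with $L$ and $L_z$ as in (7),*
$$V^h(z)\ge\Big(1-K\frac{L\sqrt{h\,m(z)L_z}}{w(z)}-K\frac{hL_z}p\Big)V_{\ell,p}(z),$$
$$V^h(z)\le\exp\Big\{K\Big(\frac{h^2L_z}{w(z)^2}\Big)^{1/3}+K\frac hp\Big\}V_{\ell,p}(z).$$

*Proof.* The first inequality is Proposition 5.2. For the second we may assume $w=w(z)>h$, since otherwise $V^h(z)=0$. Apply Proposition 5.1 with $\epsilon=A_0(h^2wL_z)^{1/3}$, and put $s=1+4A\epsilon/w$. Lemma 2.2 and (3) give
$$U(z+A\epsilon e_1)\le V_{s\ell,p}(sz)\le sV_{\ell,p}(z),\qquad\sup U\le Ks(\ell/w)V_{\ell,p}(z).$$
Thus $\log(V^h/V_{\ell,p})\le K(\epsilon/w+h^2L_z/\epsilon^2+h/p)$, as required. ∎

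**Corollary 5.4.** *Let $f$ be as in Theorem 5.3, and let $z_h\in\mathbb S^h_\ell$ converge to $z$.*

(a) *The limit (1) holds in $[0,\infty]$ for every $z\in\mathbb S$, with no assumption on $V$.*

(b) *If $z\in\mathbb S^o$, then $V^h(z_h)\to V(z)$ whenever $h\to0$, $\ell\to\infty$, and $p\to\infty$ with $h\log^3\ell\to0$.*

(c) *Suppose that $f(c)=O(1+c^\gamma)$ with $\gamma\in(0,1)$ satisfying (2). If $\ell\asymp p\asymp h^{-N}$ for a large enough fixed $N$, then $|V^h-V|=O(h^{1/2}\log^{3/2}(1/h))$ at the grid points of any compact subset of $\mathbb S^o$.*

*Proof.* For $z\in\mathbb S^o$, (3) shows that $V_{\ell,p}(z_h)/V_{\ell,p}(z)\to1$ uniformly in $\ell,p$. All assertions at interior points now follow from Theorem 5.3 and Lemma 2.2(c). For $z\in\partial\mathbb S$, use Proposition 5.1 with $\epsilon=\sqrt h$ and the continuity of $V_{2\ell,p}$. They give $V^h(z_h)\to0=V(z)$. ∎

## 6. Sharpness and power utility

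**Optimality of the exponent.** An investor with a target consumption rate can finance it forever from interest. The noise of the chain prevents this.

**Proposition 6.1.** *Let $f(c)=c\wedge1$, $p\ge1$, and $\ell\ge2/r$. Suppose that $n\in(1,2)$ satisfies*
$$\omega:=rn-\beta-\frac{n\vartheta^2}{2(n-1)}>0.$$
*Let $z_h=(x_h,0)$, where $x_h=h\lceil1/(rh)\rceil$. Then $V(z_h)=V_{\ell,p}(z_h)=1/\beta$, and there is $k>0$ such that $V^h(z_h)\le1/\beta-kh^{n/2}$ for all small $h$.*

For any $n\in(1,2)$ the hypothesis holds when $\beta\le r$ and $b-r$ is small. Thus no exponent above $1/2$ is valid for all markets. For the market parameters of [5, section 7] one may take $n=7/4$, so first order convergence fails for this utility in that market too.

*Proof.* The value $1/\beta$ is attained by consuming at rate 1 and discarding the remaining interest. Put
$$a=h\lfloor a_0h^{-1/2}\rfloor,\qquad s=x_h+a-m(z),\qquad g(s)=(s^+)^n,\qquad\psi=1/\beta-k_0g(s).$$
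Choose $k_0>0$ so that $\psi\ge0$ and $2k_0g'\le1$ for $s\le2/r$. For small $h$ this covers all of $\mathbb S$. The function $\psi$ is concave and increasing. By Lemma 4.1(a), it suffices to prove that at active states
$$\mathcal L_h^cg+2(1-c)^+g'\ge\theta\beta g. \tag{16}$$

On the grid $s\in h\mathbb Z$, and (16) is clear for $s\le0$. Let $s\ge h$. Under $\mathcal L_h^c$ the variable $s$ jumps by $\pm h$. Its variance rate is at least $\sigma^2y^2+hc$, and its drift is
$$c-rx-by=rs+(c-1)-r(a+x_h-1/r)-(b-r)y.$$
The quantity $\mathcal L_h^cg$ equals the drift times the central first difference of $g$, plus half the variance rate times the second difference. On $(0,\infty)$, $g'$ is concave and $g''$ is convex. So the first difference lies in $[(1-h/s)g',g']$, and the second is at least $g''$. Using $hg''\le g'$, we see that the left side of (16) is at least
$$\big[rs-r(a+2h)-(b-r)|y|\big]g'+\tfrac12(\sigma^2y^2+h)g''.$$
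After minimizing over $y$, the difference of the two sides of (16) is at least
$$s^{n-2}\big[(\omega-\beta(\theta-1))s^2-rn(a+2h)s+\tfrac12n(n-1)h\big].$$
This is nonnegative when $a_0$ and $h$ are small. Hence $V^h(z_h)\le\psi(z_h)=1/\beta-k_0a^n$. ∎

**First order convergence.** For the rest of this section, let $f(c)=c^\gamma/\gamma$ with $\gamma\in(0,1)$, and assume that $V$ is finite. This covers the numerical example of [5]. Constants may now depend on $\gamma$. Put
$$\tilde f(q)=\frac{1-\gamma}\gamma q^{-\gamma/(1-\gamma)},\qquad\mathcal H\phi=(\mathcal L^0-\beta)\phi+\tilde f(\phi_x).$$

The next lemma is essentially due to Shreve and Soner [19]. The appendix states what we take from their paper and supplies the estimates at the coordinate axes.

**Lemma 6.2.** *$V$ is homogeneous of degree $\gamma$ and belongs to $C^{1,1}_{\rm loc}(\mathbb S^o)$. For $i=1,2$ there is a closed sector $\mathbb T_i\subset\mathbb S$ with nonempty interior, bounded on one side by the ray $\{w_i=0\}$, on which $V$ is a positive multiple of $w_i^\gamma$. Almost everywhere $\mathcal HV\le0$, with equality in the open wedge $\mathbb W$ between the two sectors.*

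Let $g=V^{1/\gamma}$. Homogeneity and $\gamma V=z\cdot DV\le K|z|V_x$ give
$$g\asymp w,\qquad g_x\asymp1,\qquad|Dg|\le K,\qquad|D^2g|\le K/m.$$
In $\mathbb W$ we also have $w\asymp m$.

**Theorem 6.3.** *Let $f(c)=c^\gamma/\gamma$ with $0<\gamma<1$, and let $V$ be finite. There are $K,\kappa>0$ such that, for all $h,p>0$, $\ell\in h\mathbb N$, and $z\in\mathbb S_\ell^h\cap\mathbb S^o$,*
$$1-K\frac{hm}{w^2}-K\Big(\frac m{\ell\wedge p}\Big)^\kappa\le\frac{V^h(z)}{V(z)}\le\Big(1+K\frac hw\Big)e^{\beta h/p}.$$
*Moreover, there are a closed ball $B_0\subset\mathbb S^o$ and $k>0$ such that $\max_{B_0\cap h\mathbb Z^2}|V^h-V|\ge kh$ for all small $h$, all $p$, and all $\ell$ with $B_0\subset\mathbb S_\ell$.*

*Proof. Upper bound.* Let $\phi=V(\cdot+Ahe_1)$ with $A$ large. For an active $z$, let $B^*$ be the ball of radius $2h$ about $z^*=z+Ahe_1$. By concavity,
$$(\mathcal L_h^c-\beta)\phi+f(c)\le(\mathcal L_h^0-\beta)\phi+\tilde f(\phi_x)\qquad\text{at }z. \tag{17}$$
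If $B^*\subset\mathbb T_i$, then $V_{yy}$ is concave on $B^*$, so $D_{yy}\phi\le\phi_{yy}$ by (5). The right side of (17) is then at most $\mathcal HV(z^*)-rAhV_x(z^*)\le0$.

Otherwise $w\asymp m$ on $B^*$. Lemma 4.2(b) then bounds the right side of (17) by $(K-A/K)hm(z^*)^{\gamma-1}$, which is negative for large $A$. Thus $V^h\le\bar\theta\phi$ by Lemma 4.1(a). Finally, $\phi\le(1+Ah/w)V$.

*Lower bound.* We may assume that $h/(\ell\wedge p)$ is small. Otherwise one of $hm/w^2$ and $m/(\ell\wedge p)$ is bounded below, and the claim is trivial. Let $R=(\ell\wedge p)/A_2$ and
$$\Phi=g^\gamma-R^{-\kappa}g^{\gamma+\kappa}-A_0h\big(mg^{\gamma-2}+A_1g^{\gamma-1}\big),\qquad0<\kappa\le\gamma.$$
Choose $A_1$ so that $A_1(1-\gamma)g_x\ge1$. Then the expression in parentheses decreases in $x$. With $\tau=(g/R)^\kappa$ we get $\Phi_x\ge(1-2\tau)V_x$.

Set $\psi(z)=\Phi(z-Ahe_1)$ when $z-Ahe_1\in\mathbb S^o$, and $\psi(z)=0$ otherwise. Suppose that $\psi-V^h$ has a positive maximum at $z$. Let $B^*$ be the ball of radius $2h$ about $z^*=z-Ahe_1$.

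Since $\Phi(z^*)>0$, we have $g<R$ and $g^2>A_0hm$ at $z^*$. Hence $w(z^*)\ge A_0h/K$. For large $A_0$ the state $z$ is active, and on $B^*$,
$$\tau\le2,\qquad|D\Phi|\le Kg^{\gamma-1},\qquad|D^2\Phi|\le Kg^{\gamma-2},$$
with $K$ independent of $A_0$ and $A$.

Suppose that $B^*$ meets $\mathbb T_i$. At a common point, $D\Phi\cdot v_i=A_0h|m(v_i)|g^{\gamma-2}$. For large $A_0$, Lemma 4.2(a) gives $P_i\psi(z)>\psi(z)$. We have $y\le Kg$ on $\mathbb T_1$ and $x\le Kg$ on $\mathbb T_2$. So, for large $A_2$, the relevant coordinate of $z$ is below $\ell$. This contradicts Lemma 4.1(b).

Thus $B^*\subset\mathbb W$. For large $A_2$ we have $x,y<\ell$, and $c=V_x(z^*)^{-1/(1-\gamma)}\asymp m(z^*)$ is at most $p$. Write $\mathcal A=\mathcal L^c-\beta$. Almost everywhere on $B^*$,
$$-Khm^{\gamma-1}\le\mathcal AV+f(c)\le0.$$
If $\kappa$ is small, the chain rule therefore gives
$$\mathcal Ag^{\gamma+\kappa}\le g^\kappa(-f(c)+K\kappa V)\le-g^\kappa m^\gamma/K.$$
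The translation contributes $rAh\Phi_x$. Hence, almost everywhere on the ball of radius $2h$ about $z$, with the right sides evaluated at the translated point,
$$\mathcal A\psi+f(c)\ge rAh(1-2\tau)V_x+\tau m^\gamma/K-KA_0hm^{\gamma-1}\ge(A/K-KA_0)hm^{\gamma-1}.$$
The second inequality is immediate if $\tau\le1/4$. If $\tau>1/4$, then $m\ge R/K$, and it holds because $h/R$ is small.

The errors from Lemma 4.2(b) and from $\theta-1\le Kh/m$ add up to at most $K(1+A/A_0)hm^{\gamma-1}$. Choosing first $A_0$ and then $A$ large, we get $\mathcal H_h\psi(z)\ge0$, a contradiction. Hence $\psi\le V^h$. This gives the lower bound when $w\ge2Ah$. For smaller $w$ the bound is trivial.

*The order is not higher than one.* On $\mathbb T_2$ we have $\mathcal HV\le w^\gamma\big(K+K|y|/w-y^2/(Kw^2)\big)$. So we can choose a closed ball $B_0$ in the interior of $\mathbb T_2$, with center $z_0$ and radius $d\le1$, on which $\mathcal HV<0$.

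For $|a|\le h$ let $\varphi=V+\epsilon h|z-z_0|^2+a$. On $B_0$, strict concavity of $w^\gamma$ in $w$ gives $P_2V\le V-h^2/K$. Also $P_1V\le V-h/K$. Fix a small $\epsilon>0$. For small $h$, uniformly in $p$,
$$P_1\varphi<\varphi,\qquad P_2\varphi<\varphi,\qquad\mathcal H_h\varphi<0\qquad\text{on }B_0.$$
Suppose that $|V^h-V|\le\epsilon hd^2/16$ on $B_0\cap h\mathbb Z^2$. Then, for some such $a$, the function $\varphi$ touches $V^h$ from above on this set at a point within $d/2$ of $z_0$. The three strict inequalities contradict (4) at that point. ∎

## 7. Appendix

*Proof of Lemma 2.2.* Boundedness is clear, and monotonicity follows by making an initial trade.

Suppose first that $f$ is concave on $[0,p]$. Two controls can be realized with a common Brownian motion by the Yamada–Watanabe construction [11, section 5.3.D]. The dynamics are linear and the constraints are convex, so both values are concave. Multiplying a control by $1/s$ proves (b), also for $V^+_{\ell,p}$.

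For general $f$, let $\hat f$ be its concave envelope on $[0,p]$. We show that $f$ and $\hat f$ give the same values. Take a control and divide time into intervals of length $\tau$. Consume nothing on the first interval. On each later interval, consume the amount that the original control consumed on the preceding one. Do this with two rates, chosen so that the average of $f$ equals $\hat f$ of the average rate.

Keep the deferred cash, which lies in $[0,2p\tau]$, and discard its interest. The new state stays in $\mathbb S_{\ell+2p\tau}$. By Jensen's inequality, the new $f$-reward is at least $e^{-2\beta\tau}$ times the old $\hat f$-reward. Apply this with $\ell-2p\tau$ in place of $\ell$, use (b) for $\hat f$, and let $\tau\to0$. This proves concavity and (b) in general.

For $\epsilon>0$ and $\gamma$ satisfying (2), we have $f(c)\le\epsilon+K_\epsilon c^\gamma$ on $[0,p]$. Lemma 2.1 gives $V_{\ell,p}\le\epsilon/\beta+AK_\epsilon w^\gamma$. Thus both values vanish continuously on $\partial\mathbb S$, which completes (a).

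For (c), take any control and let $\tau$ be the exit time from $\mathbb S_\ell$. Discard the consumption whenever $C>p$, and jump to the origin at time $\tau$. Monotone convergence gives $V_{\ell,p}\uparrow V$.

Under the growth condition, choose $\gamma'\in(\gamma,1)$ also satisfying (2). By Lemma 2.1, for $p\ge1$ the reward lost is at most a constant times
$$p^{\gamma-\gamma'}\,\mathbb E\int_0^\infty e^{-\beta t}C^{\gamma'}dt+\mathbb E\big[e^{-\beta\tau}(1+m(Z(\tau))^\gamma);\ \tau<\infty\big].$$
Since $m(Z(\tau))\ge\ell/K$, Lemma 2.1 with exponent $\gamma'$ shows that this is $O((\ell\wedge p)^{\gamma-\gamma'})$ on bounded sets. ∎

*Proof of Lemma 2.3.* (a) Let $U=V_{\ell,p}$. Monotonicity gives $q\cdot v_i\le0$. If $x>\ell$, every admissible control has $M(0)\ge a:=(x-\ell)/(1+\lambda)$. Hence $U(z)=U(z+av_1)\le U(z)+aq\cdot v_1$, so $q\cdot v_1=0$. The case $y>\ell$ is the same.

For (b) and (c) we use the dynamic programming principle for $U=V_{\ell,p}$ or $U=V^+_{\ell,p}$:
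$$U(z)=\sup\mathbb E\Big[\int_0^\tau e^{-\beta t}f(C)\,dt+e^{-\beta\tau}U(Z(\tau))\Big], \tag{18}$$
where $\tau$ is the minimum of a constant and the exit time from an open ball. The inequality $\le$ follows by conditioning. For $\ge$, trade down from $Z(\tau)\in\mathbb S^o$ to a nearby rational point, continue with a nearly optimal control for that point, and use the continuity of $U$.

(b) Suppose the conclusion fails. Perturbing the Taylor polynomial of $\varphi$, we obtain a smooth $\varphi$, a closed ball $B\subset\mathbb S^o$ about $z$, and $a>0$ such that:

- $\varphi(z)=U(z)$, $\varphi\ge U$ on $B$, and $\varphi\ge U+a$ on $\partial B$;
- $D\varphi\cdot v_i<0$ and $(\mathcal L^0-\beta)\varphi+\tilde f_p(\varphi_x)\le-a$ on $B$.

Let $\tau$ be the minimum of 1 and the exit time from the interior of $B$. If the exit occurs by a jump, shorten the jump so that it ends on $\partial B$. This does not decrease $U(Z(\tau))$. Itô's formula then bounds the expectation in (18) by $U(z)-ae^{-\beta}$ for every control, a contradiction.

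(c) By Alexandrov's theorem, $U=V^+_{\ell,p}$ has a second order expansion almost everywhere. At such an interior point with $y>0$, use constant consumption and no trading in (18), and let the horizon tend to zero. This gives the inequality for $y>0$.

The same argument on the axis shows that $u(x)=U(x,0)$ satisfies $rxu'+\tilde f_p(u')\le\beta u$ almost everywhere in $(0,\ell)$. For $y<0$ the short position must be closed at once, so $U(z)=u(w_1(z))$. Since $b>r$, we have $rxU_x+byU_y\le rw_1u'(w_1)$, and the inequality follows. ∎

*Proof of Lemma 6.2.* We take the following facts from [19], where they are proved assuming only that $V$ is finite:

- $V$ is continuous, concave, and homogeneous, and it is a viscosity solution of $\max\{\mathcal HV,DV\cdot v_1,DV\cdot v_2\}=0$;
- the sectors $\mathbb T_i$ exist, and $\mathbb T_1\supset\mathbb S\cap\{y<0\}$;
- $V$ is $C^1$ in $\mathbb S^o$ off the $x$-axis, and it is a $C^2$ solution of $\mathcal HV=0$ in $\mathbb W$ off the two axes.

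Away from the axes, the equation and homogeneity bound $D^2V$ locally, up to the edges of $\mathbb W$. It remains to examine the axes.

*The $x$-axis.* Let $u(t)=V(1,t)$, $u_0=u(0)$, and $u_1=u'(0+)>0$. For almost every small $t>0$,
$$H(t):=(r\gamma-\beta)u+(b-r)tu'+\tilde f(\gamma u-tu')\le\tfrac12\sigma^2t^2|u''|.$$
A first order expansion gives $H(t)=H(0)+u_1t\big(b-r+H(0)/u_0\big)+o(t)$. Since $u''$ is integrable near 0, we must have $H(0)<0$.

Let $q$ be a supergradient of $V$ at $(1,t)$ with $|t|$ small. Then $q_1=\gamma u-tq_2$, so the affine test function with slope $q$ has $\mathcal H<0$. The subsolution property forces $q\cdot v_i=0$ for some $i$. These supergradients form a connected set that avoids the origin, so $i$ is the same for all of them. Hence a neighborhood of $(1,0)$ lies in $\mathbb T_1$.

*The $y$-axis.* Now let $u(t)=V(t,1)$. Consider a short interval with endpoint 0 whose points correspond to $\mathbb W$. On it, for some constants $a_0,a_1$,
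$$H:=-\tfrac12\sigma^2t^2u''=a_0u+a_1tu'+\tilde f(u')\ge0.$$
Since $\tilde f'(u')\le-1/K$, differentiation gives $H'\ge kH/t^2-K$ for some $k>0$. For large $A$ and small $|t|$, the function $e^{k/t}(H-At^2)$ is therefore nondecreasing.

To the left of 0 this function tends to zero as $t\uparrow0$, so $H\le At^2$. To the right of 0 it is bounded above, so $H\le At^2+Ke^{-k/t}$. In both cases $u''$ is bounded. ∎
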